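# Almost-iid and iid rates can differ in entanglement theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing independent and identically distributed (iid) states by almost-iid states is known not to change the rates of entanglement distillation and dilution. We show that this fails for general conversions between bipartite mixed states under local operations and classical communication (LOCC). We construct finite-dimensional bound entangled states $\rho$ and $\sigma$, where $\rho$ consists of $k$ correlated systems each exactly in the state $\sigma$, such that the rate for converting $\rho$ into independent copies of $\sigma$ with vanishing error is strictly below $k$. Hence the operational almost-iid rate, the marginal rate and the correlated-catalytic rate can all exceed the iid rate. We do not quantify the gap. We also show that for every $\kappa>0$ there is a bound entangled state for which one full-rank defect, at an unknown position among $n$ copies, limits the number of perfect copies obtainable by LOCC with vanishing error to $\kappa n+o(n)$.

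## 1 Introduction

Entanglement theory compares two bipartite states through the largest rate $R(\rho\to\sigma)$ at which LOCC converts copies of $\rho$ into copies of $\sigma$. Both ends of this conversion are tensor powers, a structure that cannot be certified. What symmetry and tomography provide, through the exponential de Finetti theorem [2], is an *almost-iid* state, which may contain a sublinear number of defects at unknown positions. Mazzola, Sutter and Renner [1] therefore asked whether almost-iid resources are as effective as iid ones.

Many results point to a positive answer. Conditional entropy and squashed entanglement are robust [1], as are the generalized quantum Stein's lemma [3] and the achievability of the distillation and dilution rates [4]. Mazzola and Renner [5] introduced an *operational rate* $\tilde R$, in which both input and output are almost-iid. It is closely related to the *marginal rate* $R_{\rm m}$, which only requires each output separately to approach $\sigma$. The latter equals the rate $R_{\rm c}$ achievable with a correlated catalyst [9, 10]. The question of [1] thus becomes

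$$R(\rho\to\sigma)\overset{?}{=}\tilde R(\rho\to\sigma)\qquad\text{and}\qquad R(\rho\to\sigma)\overset{?}{=}R_{\rm m}(\rho\to\sigma). \tag{1}$$

Both equalities hold if the target is pure [5, 9]. Recent work on the entanglement cost shows that they also hold if the source is pure [6, 7, 8]. For general states, the first is Question 4 of [5], and the second is the open problem that concludes [6]. Catalytic advantages are known for zero-error entanglement dilution [11] and in the resource theory of asymmetry [12], but neither decides (1).

We show that both equalities fail. There are entangled states $\rho$ and $\sigma$ with positive partial transpose (PPT), and an integer $k$, such that

$$R(\rho\to\sigma)<k\le\min\{\tilde R(\rho\to\sigma),\,R_{\rm m}(\rho\to\sigma),\,R_{\rm c}(\rho\to\sigma)\}. \tag{2}$$

The precise statements are Theorem 3.1 and Corollary 3.2. The state $\rho$ consists of $k$ weakly correlated copies of $\sigma$, so (2) says that merely removing correlations can cost a positive fraction of the copies. The construction works for all sufficiently large $k$. The proof gives neither an explicit threshold nor the size of the gap.

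The obstruction lies in fluctuations of order $\sqrt n$. Each copy of $\sigma$ carries a hidden binary label, and the correlations in $\rho$ roughly double the variance of the sum of the labels. We prove that a protocol which loses few copies must pass almost all labels on to its outputs, and that it cannot then reduce this variance to its iid value.

In Section 4 we turn from correlations to defects. For every $\kappa>0$ we find a bound entangled state $\sigma$ such that, with a single full-rank defect $\omega$, the conversion

$$\frac1n\sum_{i=1}^n\sigma^{\otimes i-1}\otimes\omega\otimes\sigma^{\otimes n-i}\ \xrightarrow{\ \rm LOCC\ }\ \sigma^{\otimes m} \tag{3}$$

with vanishing error requires $m\le\kappa n+o(n)$. By contrast, defective Bell pairs can be repaired at unit rate [5]. Section 5 lists what remains open.

## 2 Conversion rates and hidden labels

All systems are finite-dimensional and logarithms are natural. We write $\psi=|\psi\rangle\langle\psi|$, and $\Gamma$ denotes the partial transpose on Bob's side. We freely use the continuity of conditional entropy, which is uniform in the dimension of the conditioning system [13].

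**Definition 2.1.** Following [1], a state on $n$ systems is *almost-iid in $\sigma$ with $r$ defects* if it has a permutation-invariant extension supported on the span of the vectors that equal a fixed purification of $\sigma$ in at least $n-r$ positions. The *iid rate* $R(\rho\to\sigma)$ is the supremum of all $a$ for which there are LOCC channels with $\|\Lambda_N(\rho^{\otimes N})-\sigma^{\otimes\lfloor aN\rfloor}\|_1\to0$.

By approximation, we may assume that protocols have finitely many rounds and outcomes. We also let the parties announce every Kraus index, and measure and announce everything they would discard. This does not change the channel. Each value of the resulting transcript $M$ corresponds to a single product Kraus operator. If $\mathbf A$ and $\mathbf B$ denote the two parties' entire outputs, then

$$H(\mathbf A|M)\le H(\mathbf A_{\rm in}),\qquad H(\mathbf B|M)\le H(\mathbf B_{\rm in}),\qquad I(\mathbf A:\mathbf B|M)\le I(\mathbf A_{\rm in}:\mathbf B_{\rm in}). \tag{4}$$

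The first two inequalities are the monotonicity of entanglement entropy for a purified input. The third is data processing, applied round by round.

All our target states have the form

$$\sigma=\sum_w p(w)\,\sigma_w,\qquad \sigma_w=(\psi_w)_F\otimes(\psi_w)_G\otimes(\tau_w)_{AB}, \tag{5}$$

where Alice holds $FA$, Bob holds $GB$, and the vectors $|\psi_w\rangle$ are linearly independent. We call $w$ the *label*, $F$ and $G$ the *flags*, and $AB$ the *core*. With the dual vectors $|\psi_w^*\rangle$, put $X_w=\langle\psi_w^*\psi_w^*|X|\psi_w^*\psi_w^*\rangle$.

Let $\mathcal U$ be the closed cone of all $X\ge0$ with $\langle v|X^\Gamma|v\rangle\ge0$ for every $|v\rangle$ of Schmidt rank at most two. It contains all undistillable states, and in particular all PPT states [14]. The next lemma shows that such states cannot hold the label in superposition.

**Lemma 2.2.** If $X\in\mathcal U$ is supported on $\operatorname{span}\{|\psi_w\psi_w\rangle\}\otimes\mathcal H_{AB}$, then $X=\sum_w\psi_w\otimes\psi_w\otimes X_w$.

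*Proof.* Local filters preserve $\mathcal U$, so we may take $|\psi_w\rangle=|w\rangle$ and write $X=\sum|ww\rangle\langle w'w'|\otimes X_{ww'}$. For $w\ne w'$, compress $X^\Gamma$ to the span of the product vectors $|w,a\rangle|w',b\rangle$ and $|w',a'\rangle|w,b'\rangle$. The result is positive and has zero diagonal. Hence $\langle ab|X_{ww'}^\Gamma|a'b'\rangle=0$. ∎

We need such statements in an approximate form that allows side information of any dimension.

**Lemma 2.3.** Let $\mathcal C$ be a closed cone of positive operators on a system $S$, let $\Pi$ be a projector on $S$, and let $\mathcal E$ be a completely positive map that fixes every element of $\mathcal C$ supported on $\Pi$. There is a function $g$ with $\lim_{e\to0}g(e)=0$ such that

$$\|\omega_{SR}-(\mathcal E\otimes\mathrm{id})(\omega_{SR})\|_1\le g\big(1-\operatorname{tr}[\Pi\omega_S]\big)$$

for every system $R$ and every state with $\operatorname{tr}_R[\omega_{SR}E_R]\in\mathcal C$ for all $E_R\ge0$.

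*Proof.* Let $g_0(e)$ be the maximum of $\|X-\mathcal E(X)\|_1$ over $X\in\mathcal C$ with $\operatorname{tr}X\le1$ and $\operatorname{tr}[(1-\Pi)X]\le e$. By compactness, $g_0(e)\to0$. Expand the difference in the statement as $\sum_aH_a\otimes\Delta_a$, where $\{H_a\}$ is an orthonormal basis of Hermitian operators on $S$. Then $\|\Delta_a\|_1\le2\max_{0\le E\le1}|\operatorname{tr}E\Delta_a|\le2g_0(e)$ for each $a$. ∎

## 3 Almost-iid vs. iid conversion rates

We start from the Tiles basis [15], which consists of five real orthonormal product vectors in $\mathbb C^3\otimes\mathbb C^3$ whose orthogonal complement contains no product vector. Let $\tau_0$ be the normalized projector onto this complement. It is entangled, has rank four, and satisfies $\tau_0^\Gamma=\tau_0$.

Put $\tau_+=\tau_0^{\otimes12}$, and fix a real eigenbasis of its marginal $\tau_A$. For some vector $|v\rangle$ of this basis, conjugation by $1-2|v\rangle\langle v|_A$ maps $\tau_+$ to a different state $\tau_-$. Otherwise $\tau_+$ would be classical on $A$, and hence separable. The states $\tau_\pm$ have the same marginals on $A$ and the same marginals on $B$.

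We identify the labels $\pm$ with the numbers $w_+=\sqrt2$ and $w_-=-1/\sqrt2$. Under $p(w_+)=1/3$ and $p(w_-)=2/3$, the label has mean zero and variance one. For $k\ge3$, let $|\psi_\pm\rangle$ be real qubit states with overlap $1-\varepsilon$, where $\varepsilon=8^{-k}$. Define $\sigma$ by (5), and let

$$\rho=\frac12\sum_{s=\pm1}\Big(\sum_wp_s(w)\,\sigma_w\Big)^{\otimes k},\qquad p_s(w)=p(w)\Big(1+\frac{sw}{\sqrt k}\Big). \tag{6}$$

Both states are PPT and entangled, and each of the $k$ marginals of $\rho$ equals $\sigma$.

**Theorem 3.1.** For all sufficiently large $k$, these states satisfy $R(\rho\to\sigma)<k$.

**Corollary 3.2.** For all sufficiently large $k$, they satisfy (2). Moreover, one copy of $\rho$ can be converted exactly into $\sigma^{\otimes k}$ by local swaps with a PPT catalyst whose reduced state is returned exactly.

The corollary is proved in Appendix B. The difficulty in Theorem 3.1 is that the entropies of $\rho$ and $\sigma^{\otimes k}$ agree up to $o(k)$, while the protocol may act jointly on all copies and communicate without limit. We use entropic inequalities only to determine the structure of a hypothetical protocol (Proposition 3.4). The contradiction then comes from a characteristic function.

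### 3.1 Properties of the target state

Let $\Pi$ and $P_\pm$ be the projectors onto the supports of $\sigma$ and $\tau_\pm$, and let $P_0$ project onto the intersection of the latter two. Set

$$\eta=1-\operatorname{tr}[P_0\tau_\pm],\qquad \beta=1-\operatorname{tr}[P_+\tau_-]=1-\operatorname{tr}[P_-\tau_+].$$

Both numbers are positive and independent of $k$. The vectors in the support of $\tau_+$ that are annihilated by $\langle v|_A$ lie in both supports, and they form a subspace of codimension at most $3^{12}$. Thus $\eta\le(3/4)^{12}<1/30$. Since $\tau_\pm$ are normalized projectors, there are states $\omega_0$ and $\omega_\pm$, not necessarily PPT, with

$$\tau_w=(1-\eta)\,\omega_0+\eta\,\omega_w. \tag{7}$$

For $n\in\mathbb N$ let $t=n^{-1/2}$. For a label $x$, write $\bar x$ for the other label and define

$$K_x=e^{itx}\,1+(e^{it\bar x}-e^{itx})\,\frac{1-P_x}{\beta}. \tag{8}$$

Both operators satisfy $\operatorname{tr}[K_x\sigma_w]=e^{itw}$.

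**Lemma 3.3.**

(a) Every PPT operator supported on $\Pi$ is a nonnegative combination of $\sigma_+$ and $\sigma_-$.

(b) There is a constant $C_k$, independent of $n$, such that for every PPT state $\omega$ on $l\le n$ copies of the system and all labels $x_1,\dots,x_l$,
$$\big|\operatorname{tr}\big[\omega\,(K_{x_1}\otimes\dots\otimes K_{x_l}-K_+^{\otimes l})\big]\big|\le C_k\sqrt{1-\operatorname{tr}[\omega\,\Pi^{\otimes l}]}.$$

The proof is given in Appendix A.

### 3.2 Protocols that lose few copies

Suppose that $R(\rho\to\sigma)\ge k$ for infinitely many $k$. For each such $k$ and each $\delta>0$, there is a protocol that acts on $N$ copies of $\rho$, that is, on $n=kN\ge1/\delta$ systems, and produces $\sigma^{\otimes m}$ with error at most $\delta$, where $(1-\delta)n\le m\le n$.

We write $\delta'$ for any bound that depends only on $k$ and $\delta$ and vanishes as $\delta\to0$. Finitely many such bounds occur, and we choose $\delta=\delta_k$ so that all of them are at most $\varepsilon^2$. **The symbol $o(\cdot)$ now refers to $k\to\infty$.** For bounded random variables or states, $\approx$ means that the expected norm of the difference is $o(1)$. Note that the dimension of $\sigma$ does not depend on $k$.

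The input is a mixture of the states $\sigma_{W_1}\otimes\dots\otimes\sigma_{W_n}$. Since $D(p_s\|p)\le\chi^2(p_s\|p)=1/k$, the label string satisfies $H(W)\ge nH(p)-n/k$. We denote by $\xi_j(C)$ the state of the $j$-th output core conditioned on classical data $C$. An *$\eta$-sample* is a subset of $[n]$ that contains each index independently with probability $\eta$.

**Proposition 3.4 (Labels are rearranged).** Along a subsequence of $k$, the protocols can be followed by local measurements on an independently chosen set of $o(n)$ outputs so that the following holds. Let $U$ be the set of unmeasured outputs, $Z$ the complete classical record, and $T$ an independent $\eta$-sample. Then $(T,W_T,Z)$ determines a set $U_0\subseteq U$, an injection $\pi:U_0\to[n]\setminus T$, and labels $x_j$ for $j\in U\setminus U_0$. With $x_j:=W_{\pi(j)}$ for $j\in U_0$, they satisfy

$$\mathbb E\,\big|[n]\setminus(T\cup\pi(U_0))\big|=o(n),\qquad \mathbb E\sum_{j\in U}\|\xi_j(W,Z)-\tau_{x_j}\|_1=o(n). \tag{9}$$

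It will be essential that $\pi$ can be found without knowing the labels that it rearranges.

### 3.3 Proof of Proposition 3.4

Given $W$, the input is PPT, and this property survives conditioning on $M$ and on local measurements. We apply Lemmas 2.3 and 3.3(a) with $\mathcal E(X)=\sum_w\operatorname{tr}[X_w]\sigma_w$. Let $R$ consist of $W$, $M$, independent randomness, and outcomes of local measurements on, or Alice's systems of, the outputs other than $j$. Then the state of output $j$ and $R$ is $\delta'$-close to a state

$$\sum_w\sigma_w\otimes X^R_w,\qquad X_w^R\ge0. \tag{10}$$

By (7), the input can also be prepared as follows. Draw an $\eta$-sample $T^*$ independently of $W$. Put core $i$ in the state $\omega_{W_i}$ if $i\in T^*$, and in the state $\omega_0$ otherwise. The cores then depend only on $V=(T^*,W_{T^*})$. We never include $T^*$ in the register $R$ of (10).

**Step 1: the transcript carries little information.** Let $\bar\psi=\sum_wp(w)\psi_w$, so that $H(\bar\psi)=o(1)$. In (10), the system $A_j$ is in the state $\tau_A$ and is independent of $F_jR$. The chain rule and (4) therefore give

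$$H(F_1^m|WM)+m\big(H(\tau_A)-\delta'\big)\le H(\mathbf A|WM)\le nH(\tau_A).$$

Consequently

$$H(F_1^m|WM)\le\varepsilon^2m, \tag{11}$$

and $I(M:\mathbf A)\le H(\mathbf A)-H(\mathbf A|WM)\le mH(\bar\psi)+o(n)=o(n)$. The same holds for Bob.

By subadditivity, concavity and continuity of entropy, the mutual information of the input is at most $nI(FA:GB)_\sigma+o(n)$. That of the output is $nI(FA:GB)_\sigma+o(n)$. Using (4), we obtain

$$I(M:\mathbf{AB})=I(\mathbf A:\mathbf B|M)-I(\mathbf A:\mathbf B)+I(M:\mathbf A)+I(M:\mathbf B)=o(n).$$

If $E$ purifies the input, then $\mathbf{AB}E$ is pure given $M$. Hence $I(M:E)=NH(\rho)-H(\mathbf{AB}|M)=o(n)$. The pair $(W,T^*)$ can be generated by measuring $E$, so $I(M:WT^*)=o(n)$.

**Step 2: measuring a few outputs.** This step adapts the pinning technique [18]. Fix an informationally complete product measurement on the core. Let $Y=(Y_1,\dots,Y_m)$ be its outcomes when applied to all output cores. Let $H_1$ be the entropy of one outcome on $\sum_wp(w)\tau_w$, and let $H_0$ be the $p$-average of its entropies on $\tau_\pm$. Choose a real function $y$ of the outcome whose mean on $\tau_w$ is $w$. For classical $X$ and $C$, Pinsker's inequality shows that $I(Y_j:X|C)=o(1)$ implies $\xi_j(C,X)\approx\xi_j(C)$.

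Order the outputs uniformly at random. Let $Z_L$ consist of $M$, $L$, and the indices and outcomes of the first $L$ cores. From now on, $j$ is a uniformly random unmeasured index, and it is included in every conditioning. Suppose that $L$ is uniform on $\{\ell,\dots,2\ell-1\}$, that $C$ is classical, that $X$ is classical or equal to $F_1^m$, and that neither depends on the ordering or on $L$. The chain rule gives

$$I(Y_j:X|C,Z_L)\le I(Y:X|C,M)/\ell. \tag{12}$$

The function $a_k(L)=H(Y_j|T,W_T,Z_L)$ is bounded and nonincreasing. Pass to a subsequence on which $a_k(\lceil\gamma m\rceil)$ converges to some $a(\gamma)$ for every rational $\gamma\in(0,1)$. Choose $\gamma_k\to0$ so slowly that

$$\big(H(\bar\psi)+\varepsilon^2\big)/\gamma_k\to0,\qquad a_k(\lceil\gamma_km\rceil)\to a(0^+).$$

Take $\ell=\lceil\gamma_km\rceil$ and $Z=Z_L$. Only $o(n)$ cores are measured, so Step 1 gives

$$I(Z:WT^*)=o(n),\qquad H(W|Z)=nH(p)-o(n),\qquad H(Y_U|Z)=mH_1-o(n). \tag{13}$$

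The choice of $\gamma_k$ has a further consequence. Let $X$ be generated from $(W,Z,T)$ and fresh randomness. Then

$$H(X|T,W_T)=o(n)\quad\Longrightarrow\quad I(Y_j:X|T,W_T,Z)=o(1). \tag{14}$$

To see this, fix a small rational $\gamma$ and continue measuring up to $L'$, uniform between $\lceil\gamma m\rceil$ and $2\lceil\gamma m\rceil-1$. Conditioning reduces entropy, so the mutual information in (14) is at most

$$\mathbb E\,[a_k(L)-a_k(L')]+I(Y_j:X|T,W_T,L,Z_{L'}).$$

The chain rule, started from $Z$, bounds the last term by $H(X|T,W_T)/(\gamma m)=o(1)$. The first term is at most $a(0^+)-a(3\gamma)+o(1)$. Now let $\gamma\to0$.

**Step 3: each output has a definite label.** Apply (10) with $R=(F_1^{j-1},W,Z)$. By (11), the state (10) has $H(F_j|R)=O(\varepsilon^2)$. Unambiguous discrimination of the flags reveals $w$ with probability $\varepsilon$, whatever its value. Hence

$$H(F_j|R)=I(w:F_j|R)\ge\varepsilon H(w|R).$$

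The optimal guessing probability is at least $e^{-H(w|R)}$. Thus some measurement on $R$ has an outcome $w'$ with $\xi_j(W,Z,w')\approx\tau_{w'}$. On the other hand, (11) and (12) give $I(Y_j:w'|W,Z)\le I(Y_j:F_1^m|W,Z)=o(1)$. So there is a label $\hat w=\hat w(j,W,Z)$ with

$$\xi_j(W,Z)\approx\tau_{\hat w},\qquad \xi_j(W,Z,Y_{U\setminus j})\approx\tau_{\hat w}. \tag{15}$$

The second relation follows from the first. By (10), its left side is close to the segment between $\tau_+$ and $\tau_-$, and its conditional mean is close to an endpoint. The law of $\hat w$ converges to $p$.

Define

$$h(T)=\mathbb E[\hat w\,|\,T,W_T,Z].$$

By (14) and (15), every $X$ satisfying the hypothesis of (14) obeys

$$\mathbb E[\hat w\,|\,T,W_T,Z,X]\approx h(T). \tag{16}$$

**Step 4: an $\eta$-sample reveals the label with probability at least $\eta$.** Given $V$, only the input flags depend on $W$. Thus $I(W:YM|V)\le2nH(\bar\psi)$, and (12) yields $\xi_j(W,T^*,Z)\approx\xi_j(V,Z)$. Put $\chi=\operatorname{tr}[(1-P_0)\,\xi_j(V,Z)]\in[0,1]$. Averaging over $T^*$ and using (15), we find

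$$\mathbb E[\chi\hat w^2]=\eta+o(1),\qquad \mathbb E\operatorname{tr}[(1-P_{\hat w})\,\xi_j(V,Z)]=o(1).$$

There is a constant $C$ with $1-P_0\le C(2-P_+-P_-)$. With $q_w=\mathbb P(\hat w=w|V,Z)$, this implies

$$q_+q_-\,\chi\le C\sum_wq_w\operatorname{tr}[(1-P_w)\,\xi_j(V,Z)].$$

Hence $\mathbb E[\chi\operatorname{Var}(\hat w|V,Z)]=o(1)$.

These relations involve only the law of $(j,W,Z,T^*)$. We may therefore redraw $T^*$ from its conditional law given $(W,Z)$. Marton's inequality [19] states that a law $Q$ on $\{0,1\}^n$ can be coupled to any product law $P$ with expected Hamming distance at most $\sqrt{nD(Q\|P)/2}$. By (13), we can thus couple $T^*$ to an $\eta$-sample $T$, independent of $(W,Z)$, with $\mathbb E|T\triangle T^*|=o(n)$. Then $H(V|T,W_T)=o(n)$, so (16) applies with $X=V$. Further conditioning can only reduce the mean of $\chi\operatorname{Var}(\hat w|\cdot)$. We obtain

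$$\mathbb E[\chi\,(\hat w-h(T))^2]=o(1),\qquad \mathbb E[\chi\,h(T)^2]=\eta+o(1). \tag{17}$$

In particular, $\nu:=\mathbb E\,h(T)^2\ge\eta-o(1)$.

**Step 5: the label depends on one input.** Let $T$ and $T'$ be disjoint $\eta$-samples, drawn independently for each index and independently of $(W,Z)$. We claim that

$$\mathbb E[h(T)h(T')]=o(1). \tag{18}$$

Draw $Y'$ from the conditional law of $Y_U$ given $(T,W_T,Z)$, using fresh randomness. Up to $o(1)$, the left side of (18) equals $\mathbb E[y(Y'_j)h(T')]$. By data processing and (13),

$$H(Y'|T,T',W_{T'},Z)\ge H(Y_U|Z)-I(W_T:W_{T'}|T,T',Z)\ge mH_1-o(n).$$

Here the mutual information is at most $nH(p)-H(W|Z)$. So $Y'_j$ is asymptotically independent of $(j,T,T',W_{T'},Z)$. Since $\mathbb E\,y(Y_j')=o(1)$, this proves (18).

We now follow the spectral argument used by Friedgut for intersecting families [20]. For fixed $(j,W,Z)$, expand the function $T\mapsto h(T)$ into its orthogonal components $h_l$ of degree $l$ under the law of an $\eta$-sample. The indicators of $i\in T$ and $i\in T'$ have correlation $-\lambda$, where $\lambda=\eta/(1-\eta)<1$. Therefore

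$$\mathbb E_{T,T'}[h(T)h(T')]=\sum_l(-\lambda)^l\|h_l\|_2^2\ge(1+\lambda)h_0^2-\lambda\|h\|_2^2+(\lambda-\lambda^3)\|h_{\ge2}\|_2^2.$$

Average over $(j,W,Z)$, and use $\mathbb E[h_0\hat w]=\nu$ and $\mathbb E\hat w^2=1+o(1)$. With (18), this gives

$$(1+\lambda)\big(\mathbb E(h_0-\nu\hat w)^2+\nu(\nu-\eta)\big)+(\lambda-\lambda^3)\,\mathbb E\|h_{\ge2}\|_2^2\le o(1).$$

It follows that $\nu\to\eta$, that $h_0\approx\eta\hat w$, and that $\mathbb E\|h_{\ge2}\|_2^2\to0$. Moreover, by (17),

$$\mathbb E\min\{h^2,(\hat w-h)^2\}\le\mathbb E[(1-\chi)h^2+\chi(\hat w-h)^2]=o(1).$$

So $h/\hat w$ is typically close to a $\{0,1\}$-valued function that has mean close to $\eta$ and little weight above degree one.

For fixed $\eta$, the biased Friedgut–Kalai–Naor theorem [21] states that a $\{0,1\}$-valued function whose weight above degree one tends to zero is, uniformly in $n$, asymptotically a function of at most one coordinate. The mean $\eta\in(0,1/2)$ excludes constants and negated coordinates. Hence there is an index $i^*=i^*(j,W,Z)$ with

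$$h(T)\approx\hat w\,\mathbf 1[i^*\in T]. \tag{19}$$

**Step 6: this input can be identified.** Let $b_i(T)=\mathbb E[W_i|T,W_{T\setminus i},Z]$. Apply the chain rule in a uniformly random order of the inputs. With $T_u$ a $u$-sample, it reads

$$\int_0^1\sum_iI(W_i:W_{T_u\setminus i}Z\,|\,T_u)\,\mathrm du=nH(p)-H(W|Z)=o(n).$$

The integrand is nondecreasing, so Pinsker's inequality gives $\mathbb E\sum_ib_i(T)^2=o(n)$. For $\theta_k\to0$ slowly enough, the set $\mathcal B(W,Z)=\{i:\mathbb E_Tb_i(T)^2>\theta_k\}$ therefore has expected size $o(n)$.

Obtain $T''$ by redrawing $T$ on $\mathcal B$. Apply (16) with $X=(T'',W_{T''})$, and again with the two samples exchanged. This gives $h(T)\approx h(T'')$. By (19), we must have $\mathbb P(i^*\in\mathcal B)=o(1)$, and hence $b_{i^*}(T)\approx0$.

Consider the event that $i^*\notin T$ and $\hat w=w_+$. Let $i$ and $u$ be the realized values of $i^*$ and $W_{i^*}$, and abbreviate $\mathcal G=(j,T,W_T,Z)$. Use (19) for $T$ and for $T\cup\{i\}$. Outside a set of probability $o(1)$, we have on this event

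$$\mathbb P(\hat w=w_+|\mathcal G)=\tfrac13+o(1),\qquad \mathbb P(\hat w=w_+|\mathcal G,W_i=u)=1-o(1),\qquad \mathbb P(W_i=u|\mathcal G)=p(u)+o(1).$$

Since $p(w_-)>1/3$, these force $u=w_+$ and $\mathbb P(\hat w\ne W_i|\mathcal G)=o(1)$.

Let $U_0$ consist of the outputs with $|h(T)|\le1/2$. For $j\in U_0$, let $\pi(j)\notin T$ minimize $\mathbb P(\hat w\ne W_i|\mathcal G)$ over $i$. For the other outputs, let $x_j$ be the label nearest to $h(T)$.

By (19), the events $j\in U_0$ and $i^*\notin T$ agree up to probability $o(1)$. We have shown that the minimum above is small when $j\in U_0$ and $\hat w=w_+$. The minimum is a function of $\mathcal G$, and $\mathbb P(\hat w=w_+|\mathcal G)\ge1/11$ for $j\in U_0$. It is therefore small for typical $j\in U_0$, whatever the value of $\hat w$. Thus $\mathbb P(\hat w\ne x_j)=o(1)$, and (15) gives the second part of (9).

**Step 7: different outputs use different inputs.** Let $r=|U_0|-|\pi(U_0)|$. Shearer's inequality gives $H(W_T|T,Y_U,Z)\ge\eta H(W|Y_U,Z)$. The second relation in (15) gives $H(Y_U|W,Z)\ge mH_0-o(n)$. Together with (13), these imply $I(Y_U:W_T|T,Z)\le\eta m(H_1-H_0)+o(n)$, and hence

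$$H(Y_U|T,W_T,Z)\ge m\big(\eta H_0+(1-\eta)H_1\big)-o(n). \tag{20}$$

We bound the same entropy from above by the chain rule. The outputs outside $U_0$ contribute at most $\eta mH_0+o(n)$, because $T$ is independent of $(\hat w,i^*)$. An output in $U_0$ contributes at most $H_1+o(1)$ on average.

If $\pi(j)$ has occurred before, we also condition on $Y_{j'}$, where $j'$ is its most recent occurrence. Each $j'$ is used at most once. By (15), the conditional law of $(Y_j,Y_{j'})$ is close to the outcome law on $\sum_wp(w)\tau_w\otimes\tau_w$, with errors whose expected sum is $o(n)$. This law has a fixed mutual information $c>0$. The upper bound is thus the right side of (20) minus $c\,\mathbb Er$, up to $o(n)$. We conclude that $\mathbb Er=o(n)$.

Remove the repeated outputs from $U_0$ and give them the label $x_j=w_+$. Then $\pi$ is injective and $\mathbb E|U_0|=(1-\eta)n-o(n)$. This proves the first part of (9). ∎

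### 3.4 Proof of Theorem 3.1

Let $\omega_{W,Z}$ be the state of the unmeasured outputs given $(W,Z)$. It is PPT. We evaluate

$$\Phi=\mathbb E\operatorname{tr}[\omega_{W,Z}\,K_+^{\otimes U}]$$

in two ways. Since $\|K_+\|=1+O(1/n)$ and the output is $\delta$-close to $\sigma^{\otimes m}$,

$$\Phi=\mathbb E\Big(\sum_wp(w)e^{itw}\Big)^{|U|}+o(1)=e^{-1/2}+o(1). \tag{21}$$

By Lemma 3.3(b), replacing $K_+$ by $K_{x_j}$ on each output $j$ changes $\Phi$ by at most $\delta'$. Let $c_j\in\{0,1\}$ be the outcome of measuring the projector $1-P_{x_j}$ on core $j$, and put $e_j=(\bar x_j-x_j)c_j/\beta$. By (9), $\mathbb E\sum_jc_j=o(n)$. By (8), the observed eigenvalue of $K_{x_j}$ is $\exp\big(it(x_j+e_j)+O(c_j/n)\big)$. Hence

$$\Phi=\mathbb E\exp\Big(it\sum_{j\in U}(x_j+e_j)\Big)+o(1).$$

For $i\notin T$, put $\Delta_i=e_j$ if $i=\pi(j)$, and $\Delta_i=-W_i$ if $i\notin\pi(U_0)$. Then

$$\sum_{j\in U}(x_j+e_j)=\sum_{j\in U\setminus U_0}(x_j+e_j)+\sum_{i\notin T}W_i+\sum_{i\notin T}\Delta_i,\qquad \mathbb E\sum_{i\notin T}\Delta_i^2=o(n).$$

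Because the $\Delta_i$ are sparse, their sum can be estimated from a sample. If $T_1$ is another independent $\eta$-sample, then $\eta^{-1}\sum_{i\in T_1\setminus T}\Delta_i$ approximates $\sum_{i\notin T}\Delta_i$ with mean square error $o(n)$. We obtain

$$\Phi=\mathbb E\big[e^{it(W_1+\dots+W_n)}\,g\big]+o(1), \tag{22}$$

where $|g|=1$. The variable $g$ can be produced by someone who holds the quantum input and knows only $T$, $T_1$ and $W_{T\cup T_1}$. This person runs the protocol, computes $\pi$, and measures $c_j$ for those $j$ with $j\notin U_0$ or $\pi(j)\in T_1$.

It remains to show that such a person knows too little about $\sum_iW_i$. Prepare the input using $T^*$ as in Section 3.3, and reveal the three samples and the labels on $D=T\cup T_1\cup T^*$. The cores are then in a known state, so $g$ results from measuring the flags alone. The $N$ blocks are independent, and therefore

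$$|\Phi|\le(\mathbb E\|X\|_1)^N+o(1),\qquad X=\mathbb E\Big[e^{itS}\bigotimes_{i=1}^k\psi_{W_i}^{\otimes2}\,\Big|\,D,W_D\Big].$$

Here $S=W_1+\dots+W_k$, and $D$ is now restricted to the first block.

Write $\|X\|_1=\operatorname{tr}[QX]$ for a unitary $Q$, and measure the flags in its eigenbasis. The $2^k$ possible flag states are within trace distance $\sqrt{4k\varepsilon}$ of each other. Their outcome laws thus share a common component of mass $1-\varepsilon_1$, where $\varepsilon_1=2^k\sqrt{4k\varepsilon}=o(1)$. This gives

$$\|X\|_1\le\varepsilon_1+(1-\varepsilon_1)\big|\mathbb E[e^{itS}|D,W_D]\big|\le1-\frac{1-\varepsilon_1}{2n}\operatorname{Var}(S|D,W_D)+O(k^3n^{-3/2}).$$

Let $s$ be the sign of the block in (6), and let $u=k-|D|$. Then

$$\operatorname{Var}(S|D,W_D)=u\,(1+o(1))+\frac{u^2}{k}\operatorname{Var}(s|D,W_D).$$

For fixed $D$, we have $I(s:W_D)\le|D|/k$. By Pinsker's inequality, the last variance has mean at least $1-2|D|/k$. Also, $|D|/k$ converges in probability to a number below $1/10$. Hence, for large $k$,

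$$\frac1k\,\mathbb E\operatorname{Var}(S|D,W_D)\ge0.9+0.9^2\cdot0.8-o(1)>\frac32.$$

The accumulated remainder $Nk^3n^{-3/2}=k^2/\sqrt n$ is of the form $\delta'$. It follows that $|\Phi|\le e^{-3/4}+o(1)$, which contradicts (21). ∎

## 4 Conversion rates with a single defect

The state on the left of (3), which we call $\rho_n$, is almost-iid in $\sigma$ with one defect. The next theorem builds examples from any bound entangled state, whether or not it is PPT.

**Theorem 4.1.** Let $\tau_{AB}$ be entangled and undistillable, and let $0<\kappa<1$. There is an entangled state $\sigma$, preparable by LOCC from one copy of $\tau$, with the following property. For every fixed full-rank defect $\omega$ and all LOCC channels $\Lambda_n$,

$$\|\Lambda_n(\rho_n)-\sigma^{\otimes m_n}\|_1\to0\quad\Longrightarrow\quad\limsup_{n\to\infty}\frac{m_n}{n}\le\kappa.$$

**Corollary 4.2.** For this $\sigma$, the maximally mixed state $\omega$ and every $0<t<1$, we have $R((1-t)\sigma+t\omega\to\sigma)\le\kappa$. Since $R(\sigma\to\sigma)\ge1$, the rate into a fixed entangled target can be discontinuous in the source.

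*Proof.* Starting from $\rho_n$, replace each system by $\omega$ with probability $t$. The defects are at uniformly random positions, and their number has the law $1+\mathrm{Bin}(n-1,t)$. Its total variation distance from $\mathrm{Bin}(n,t)$ tends to zero, so Theorem 4.1 applies. ∎

The idea behind Theorem 4.1 is that repairing a defect forces the parties to output equal flags even when their input flags differ. Without distillable entanglement, this is possible only if the output flags have low entropy given the transcript. Alice can then decode the labels, which would unlock more entanglement than the input contains.

### 4.1 The state and two entropic estimates

Let $q=\dim A$, and let $U_c$, for $0\le c<q^2$, be the Weyl operators on $A$. Take a prime $d>\max\{16,q^2\}$ and a small $\zeta>0$. The label $w=(a,c)$ is uniform, with $a\in\mathbb F_d^4$. Define $\sigma$ by (5), with

$$|\phi_w\rangle=\frac1{\sqrt d}\sum_{x\in\mathbb F_d}e^{2\pi i(a_1x+\dots+a_4x^4+cx^5)/d}|x\rangle,\qquad |\psi_w\rangle=|\phi_w\rangle\otimes\big(\sqrt{1-\zeta}\,|\bot\rangle+\sqrt\zeta\,|w\rangle\big),$$

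and $\tau_w=U_c\tau U_c^\dagger$. The second factor of $|\psi_w\rangle$, which we call the *tag*, makes the flags linearly independent. A local filter then recovers $\tau$, so $\sigma$ is entangled.

Weil's bound [22] states that the exponential sum of a polynomial of degree $1\le l<d$ has modulus at most $(l-1)\sqrt d$. Hence $|\langle\psi_w|\psi_{w'}\rangle|^2\le16/d$ for $w\ne w'$.

We need two lemmas, both proved in Appendix C.

**Lemma 4.3.** Let $\mathcal N$ be a channel from $\mathbb C^d\otimes\mathbb C^d$ to $O$ with normalized Choi state $J_{R_1R_2O}$. Suppose that $J$, $J_{R_1O}$, $J_{R_2O}$ and $J_O$ are each at most $1\otimes\Omega_O$. For fixed $c$ and uniform $a$, the ensemble $\mathcal N(\phi_w\otimes\phi_w)$ satisfies $I(a:O)\le\log(68\operatorname{tr}\Omega)$.

**Lemma 4.4.** Let $\sum_w\psi_w\otimes X_w$ be a state on $FR$ with $X_w\ge0$ and $|\langle\psi_w|\psi_{w'}\rangle|^2\le\mu$ for $w\ne w'$, where $0<\mu<1$. Some measurement on $FR$ identifies $w$ with error probability at most $(2H(F|R)+6)/\log(1/\mu)$.

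### 4.2 Proof of Theorem 4.1

We use that the squashed entanglement $E_{sq}$ is an additive, convex and continuous LOCC monotone, that it is positive exactly on entangled states, and that $E_{sq}(A:B_1B_2)\ge E_{sq}(A:B_1)+E_{sq}(A:B_2)$ [23].

Choose $\gamma>0$ so that every state within trace distance $\gamma$ of $\tau$ has $E_{sq}\ge E_{sq}(\tau)/2$. Put $C=4\log q+6$, and choose $d$ with

$$\frac{2C/\kappa+6}{\log(d/16)}<\gamma. \tag{23}$$

The average of $\phi_w\otimes\phi_w$ over $a$ does not depend on $c$, and the average of $\tau_w$ over $c$ is a product state. So $\sigma$ converges to a separable state as $\zeta\to0$. We choose $\zeta$ so small that

$$E_{sq}(\sigma)<\kappa E_{sq}(\tau)/2. \tag{24}$$

We also require that replacing the two tags of one input by $|\bot\rangle$ changes any conditional entropy of its label by at most one.

Suppose that the theorem fails. After discarding outputs and passing to a subsequence, we have $\kappa n\le m\le n$. Let $\lambda>0$ be the smallest eigenvalue of $\omega$. Every state is at most $\omega/\lambda$. Thus any event of probability $o(1)$ under $\Lambda_n(\rho_n)$ still has probability $o(1)$ if the defect is replaced by another state. This has two consequences:

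1. For any defect, the output flags lie in $\operatorname{span}\{|\psi_w\psi_w\rangle\}^{\otimes m}$ with probability $1-o(1)$.
2. The average marginal of $\Lambda_n(\sigma^{\otimes n})$ tends to $\sigma$, because the empirical frequencies of an informationally complete measurement converge.

We now run the protocol on $\sigma^{\otimes n}$, with independent labels $W_i$.

**The output flags have low entropy.** Fix a position $i$, the other labels $W_{-i}$, and the component $c$ of $W_i$. Set the tags at position $i$ to $|\bot\rangle$. Replace the two $\phi$-registers there by halves of local maximally entangled states, with references $R_1$ held by Alice and $R_2$ held by Bob.

Let $J$ and $J'$ be the final states of $R_1R_2F_1^mM$ and $R_1R_2G_1^mM$. We identify both $F_1^mM$ and $G_1^mM$ with a system $O$. The subspace in the first consequence is symmetric under exchanging the parties' flags. By gentle measurement, $\|J-J'\|_1=o(1)$ on average over $(i,W_{-i},c)$.

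The overall state is prepared by LOCC from copies of $\tau$, so it is undistillable. The reduction criterion [14] gives

$$J\le1_{R_2}\otimes J_{R_1O},\qquad J_{R_2O}\le1\otimes J_O,\qquad J'_{R_1O}\le1\otimes J'_O.$$

The positive part $\Delta$ of $J_{R_1O}-J'_{R_1O}$ satisfies $\Delta\le d\,1\otimes\Delta_O$. Hence Lemma 4.3 applies with $\Omega=J_O+J'_O+d\Delta_O$, whose trace is $2+o(1)$ on average. Restoring the tags and accounting for $c$, we find

$$I(W:F_1^mM)\le\sum_iI(W_i:F_1^mM|W_{-i})\le n\big(1+2\log q+\log136+o(1)\big).$$

By (4) and the Araki–Lieb inequality, $H(F_1^m|WM)\le2n\log q$. Therefore $H(F_1^m|M)\le Cn$ for large $n$.

**Alice can unlock the cores.** Let $j$ be uniform on $[m]$ and $R=(j,F_1^{j-1},M)$. Then $H(F_j|R)\le C/\kappa$. By Lemmas 2.2 and 2.3, the state of output $j$ and $R$ is $o(1)$-close to $\sum_w\psi_w\otimes\psi_w\otimes X_w^{ABR}$ with $X_w\ge0$. The second consequence above gives $\operatorname{tr}_RX_w\to p(w)\tau_w$.

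Alice decodes $w$ from $F_jR$ using Lemma 4.4 and undoes $U_c$. By (23), the resulting core, averaged over $j$, is within $\gamma$ of $\tau$ for large $n$. The decoders for different $j$ need not be compatible, because we can use monogamy:

$$nE_{sq}(\sigma)\ge E_{sq}(\mathbf AM:B_1^m)\ge\sum_{j=1}^mE_{sq}(\mathbf AM:B_j)\ge\frac m2E_{sq}(\tau).$$

This contradicts (24). ∎

## 5 Robustness beyond these examples

Both constructions rely on undistillability and on a target that is not of full rank. They do not affect the robustness of distillation and dilution. They leave two questions.

**Question 5.1.** Can the ratio $R_{\rm m}(\rho\to\sigma)/R(\rho\to\sigma)$ be arbitrarily large? Can it exceed one for a target of full rank?

**Question 5.2.** In Theorem 4.1 the state depends on $\kappa$. Is there a fixed state for which $o(n)$ defects reduce the rate to zero?

## Appendix

### A Proof of Lemma 3.3

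**(a)** We first recall why $\tau_0$ is the only PPT state on its support (see also [17]). Let $X\ne\tau_0$ be another. The kernel of $\tau_0$ is spanned by real product vectors, so $X^\Gamma$ is supported on the same subspace. Take the largest $u$ for which both $\tau_0-uX$ and $\tau_0-uX^\Gamma$ are positive. Then $u<1$, and one of the two is a nonzero PPT operator of rank at most three. Such operators are separable [16]. This is impossible, since the support contains no product vector.

Next let $X$ be PPT and supported on the support of $\tau_0^{\otimes12}$. Conditioning copies $2,\dots,12$ on any product effect leaves a multiple of $\tau_0$. Product effects span all operators, so $X=\tau_0\otimes X'$. By induction, $X$ is a multiple of $\tau_+$. The same holds for $\tau_-$. Part (a) now follows from Lemma 2.2, because each $X_w$ is PPT and supported on $P_w$.

**(b)** The kernels of $\tau_\pm$ are spanned by real product vectors, and hence so is the kernel of $\sigma$. A suitable positive combination $Q$ of their projectors satisfies $Q^\Gamma=Q$ and $c(1-\Pi)\le Q\le1-\Pi$ for some $c>0$. Put $e=1-\operatorname{tr}[\omega\Pi^{\otimes l}]$. Then

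$$1-e\le\operatorname{tr}[\omega(1-Q)^{\otimes l}]=\operatorname{tr}[\omega^\Gamma(1-Q)^{\otimes l}]\le1-c\,\big(1-\operatorname{tr}[\omega^\Gamma\Pi^{\otimes l}]\big).$$

So the state $\omega^\Gamma$ has weight at most $e/c$ outside $\Pi^{\otimes l}$.

If $X$ is Hermitian and both $X$ and $X^\Gamma$ are supported on $\Pi$, then $\sigma+uX$ is PPT for small $u$. By (a), $X$ lies in the span of $\sigma_\pm$. Taking orthogonal complements, every Hermitian $D$ with $\operatorname{tr}[D\sigma_\pm]=0$ can be written as

$$D=D_1+D_2^\Gamma,\qquad \Pi D_1\Pi=\Pi D_2\Pi=0,$$

with Hermitian $D_1$ and $D_2$ depending linearly on $D$. Extend this decomposition complex-linearly, apply it to $D=K_--K_+$, and put $K_0=K_++D_1$.

Each of $K_+$, $K_0$, $K_-$ and their partial transposes is the identity plus an anti-Hermitian term of order $t$ plus a term of order $t^2$. Their norms are $1+O_k(1/n)$, so their $l$-fold tensor products have norm $O_k(1)$.

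The operators $K_+$ and $K_0$ have the same compression to $\Pi$. By gentle measurement on $\omega$, replacing $K_+$ by $K_0$ at all positions with $x_j=w_-$ costs $O_k(\sqrt e)$. Likewise $K_0^\Gamma$ and $K_-^\Gamma$ have the same compression. By gentle measurement on $\omega^\Gamma$, replacing $K_0$ by $K_-$ also costs $O_k(\sqrt e)$. ∎

### B Proof of Corollary 3.2

The bound $R_{\rm m}\ge k$ follows by doing nothing.

For the catalyst we use a cyclic construction of the kind introduced in [24]. Let $\rho^{(l)}$ be the marginal of $\rho$ on $l$ systems, and take the catalyst $\rho^{(k-1)}\otimes\dots\otimes\rho^{(1)}$. Together with $\rho$, the parties hold $k$ independent blocks. Taking one system from each block gives exactly $\sigma^{\otimes k}$. The remaining systems are in the initial state of the catalyst. Thus $R_{\rm c}\ge k$.

By [5, Corollary 5.5], $\tilde R$ is the best rate of a protocol with the following property. It maps every sequence that is almost-iid in $\rho$ with $O(N^b)$ defects, for some $b<1$, to within $O(e^{-N^c})$ of a sequence that is almost-iid in $\sigma$ with $O(N^{1-c})$ defects, for some $c>0$. The iid rate used in [5] is at most our $R$.

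Our protocol randomly permutes the $n=kN$ systems and discards $\lceil n^{3/4}\rceil$ of them. Apply the exponential de Finetti theorem [2], as stated in [1, Theorem 3.1], to a symmetric purification of the permuted state. Up to error $O(e^{-n^c})$, the output is the marginal of a mixture of symmetric vectors $|\Psi_\theta\rangle$, each almost-iid in a pure state $\theta$ with $\lceil\sqrt n\rceil$ defects. Here and below, $c>0$ may decrease from one occurrence to the next.

By [1, Proposition 2.7], the empirical frequencies of a fixed measurement on an almost-iid state with a sublinear power of defects are within $O(n^{-c})$ of their iid values, except with probability $O(e^{-n^c})$. Apply this with an informationally complete measurement, both to the input and to each $|\Psi_\theta\rangle$. It shows that, outside a set of weight $O(e^{-n^c})$, the marginal of $\theta$ is within $O(n^{-c})$ of $\sigma$.

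For these $\theta$, apply the same unitary to every purifying system so that $\theta$ is within $O(n^{-c})$ of a fixed purification $\theta_0$ of $\sigma$. Use the same proposition for the measurement $\{\theta_0,1-\theta_0\}$. It shows that $|\Psi_\theta\rangle$ has weight $O(e^{-n^c})$ on vectors with more than $O(n^{1-c})$ defects relative to $\theta_0$. Projecting out this part and mixing over $\theta$ gives the required almost-iid state. Thus $\tilde R\ge k$. ∎

### C Proofs of Lemmas 4.3 and 4.4

*Proof of Lemma 4.3.* Restrict $O$ to the support of $\Omega$. Let $X$ be the compression of $\Omega^{-1/2}J\Omega^{-1/2}$ to the symmetric subspace of $R_1R_2$. This compression is at most the average of the operator and its swap. Hence $X$, $\operatorname{tr}_{R_1}X$ and $\operatorname{tr}_{R_1R_2}X$ all lie between $0$ and $1$. In the norm $\|Y\|_\Omega^2=\operatorname{tr}[\Omega Y^\dagger Y]$, each of them has squared norm at most $\operatorname{tr}[\Omega X]\le1$.

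Let $f$ be the polynomial defining $\phi_w$, and let $X_{x,y}$, for $x,y\in\mathbb F_d^2$, be the blocks of $X$. The channel output is $\Omega^{1/2}Y_a\Omega^{1/2}$, where

$$Y_a=\sum_{x,y}e^{2\pi i(f(x_1)+f(x_2)-f(y_1)-f(y_2))/d}\,X_{x,y}.$$

The first four power sums determine a multiset of four elements. So two of these phases are orthogonal as functions of $a$ unless the formal differences $\{x_1,x_2\}-\{y_1,y_2\}$ agree, in which case the phases coincide. Therefore $\mathbb E\|Y_a\|_\Omega^2$ is the sum, over these classes, of the squared norm of the sum of the blocks in the class. There are three types of classes.

- If $x$ and $y$ are disjoint, the class has at most four terms. These classes contribute at most $4$ in total.
- If the difference is $\{u\}-\{v\}$ with $u\ne v$, the blocks sum to $4(\operatorname{tr}_{R_1}X)_{u,v}-2X_{uu,uv}-2X_{vu,vv}$. These classes contribute at most $3(16+4)=60$.
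- If the difference is zero, the sum lies between $0$ and $2\operatorname{tr}_{R_1R_2}X$. It contributes at most $4$.

Finally, we use $D(\varrho\|\Omega)\le\log\operatorname{tr}[\varrho^2\Omega^{-1}]$ to obtain

$$I(a:O)\le\log\operatorname{tr}\Omega+\log\mathbb E\|Y_a\|_\Omega^2\le\log(68\operatorname{tr}\Omega).\qquad∎$$

*Proof of Lemma 4.4.* Let $\varrho$ be the state and $X=\sum_wX_w$, and restrict $R$ to the support of $X$. Put

$$L_w=\log(X_w+\mu X)-\log(\mu X),\qquad L=\log(1+1/\mu).$$

By operator monotonicity, $0\le L_w\le L$. Since $\langle\psi_w|\varrho|\psi_w\rangle\le X_w+\mu X$, the operator Jensen inequality gives $H(FR)\ge-\sum_w\operatorname{tr}[X_w\log(X_w+\mu X)]$. Equivalently,

$$\sum_w\operatorname{tr}[X_wL_w]\ge\log(1/\mu)-H(F|R).$$

Klein's inequality gives $\mu\operatorname{tr}[XL_w]\le\operatorname{tr}X_w$.

Use the square-root measurement built from the tests $\psi_w\otimes L_w/L$. By the Hayashi–Nagaoka inequality [25], its error is at most twice the probability that the correct test rejects, plus four times the summed probabilities that the other tests accept. This is at most

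$$2\Big(1-\frac1L\sum_w\operatorname{tr}[X_wL_w]\Big)+\frac{4\mu}{L}\sum_w\operatorname{tr}[XL_w]\le\frac{2H(F|R)+2\log(1+\mu)+4}{L}.\qquad∎$$
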